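# How much can a power spectrum accelerate phase learning? Limits for one-pass SGD on the correlation loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Ricci, Merger and Goldt introduced a data model in which two classes differ only in the phase of one Fourier mode. They argued that a power-law spectrum cuts the sample complexity of online SGD from cubic to quasi-linear in the dimension $N$. We determine how large this speed-up can be for a neuron trained in one pass on the correlation loss.

Let $d_1$ and $d_2$ be the sum and the sum of squares of the other covariance eigenvalues, in units of the informative one, and let $T=d_2\min(d_1,d_2)^2$. Over polynomial horizons, we prove that the phase cannot be learnt from $T/\mathrm{polylog}\,N$ samples, where $T$ is computed without the $O(\log^2N)$ largest eigenvalues. The bound covers Euclidean gradient steps with adaptive sizes, mini-batches, momentum and norm penalties, for activations such as polynomials, ReLU and $\log\cosh$. Conversely, under mild non-degeneracy conditions, a quartic neuron aligns its pre-activation with the mode from $n\gg T$ samples.

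Up to logarithms, the $k$-th strongest mode therefore costs at least $k^3$ samples for every spectrum, which is optimal, and it costs $k^{4a}$ for a power law with exponent $a\ge1$. The quasi-linear conjecture is false: a constant number of uninformative modes, within its stated range, raises the cost to $N^{2-\epsilon}$.

## 1 Introduction

The Fourier phases of an image carry its edges and shapes, and pair-wise statistics do not see them. Ricci, Merger and Goldt [1] quantified the cost of learning phases in a model where two classes share their covariance and differ in the phase of a single mode. For white inputs they obtained a cubic sample complexity for online stochastic gradient descent (SGD). Their experiments show much faster learning when the amplitudes follow a power law. They conjectured that quasi-linearly many samples suffice once the informative mode has eigenvalue $\sqrt N$, even if finitely many other modes have eigenvalues as large as $N$.

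This last case is the realistic one, since the mode that matters for a task is rarely the strongest. We ask what the stronger modes cost, whether a better optimiser can avoid that cost, and how many phases one spectrum can make easy.

Our **first main contribution** is a lower bound for the correlation loss that holds for every spectrum (Theorem 3). It covers a class of one-pass methods with no restriction on the step sizes, under a mild growth condition on the activation. Our **further contributions** are the following.

- Constant-step SGD with a quartic activation attains the bound up to logarithms, unless a few eigenvalues dominate the rest (Theorem 4). This holds for the overlap measured in pre-activation variance.
- For these methods, no spectrum makes more than $n^{1/3}\,\mathrm{polylog}\,N$ frequencies learnable in $n$ steps, and the spectrum $\lambda_j\propto j^{-1/2}$ achieves this (Corollary 5).
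- We find the sample complexity exponent for every power law and every frequency $k\to\infty$ (Corollary 6).
- We disprove Conjecture 6 of [1] and prove its Conjecture 5, reading weak recovery in terms of the normalised weight (Corollaries 7 and 8).

Technically, we do not track the weights around a deterministic trajectory. We compare the signal and the norm of the weight with the realised sum of squared steps, using two potential functions that stay controlled however large a step is.

### Further related works

**Lower bounds for online SGD.** Ben Arous, Gheissari and Jagannath [2] related the search phase to the information exponent, for a range of constant step sizes. The negative results of Bardone and Goldt [3] for cumulant spikes hold up to a horizon at which the noise starts to dominate. Barzilai and Shamir [4] prove lower bounds for SGD on multi-index models without passing through statistical queries. Smoothing the loss beats the exponent of [2], as shown in [5], and lies outside our class of methods.

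**Anisotropic inputs.** Mousavi-Hosseini et al. [6] study normalised gradient flow under a spiked covariance. Braun et al. [7] study phase retrieval with power-law data. The closest result is due to Braun, Minh and Imaizumi [8]. For a single-index model with information exponent four along an eigenvector, their upper bound for SGD reads $d_1^3$. It assumes that the informative eigenvalue is comparable to the largest, and their lower bound concerns correlational queries. We treat sub-leading modes and bound the algorithm itself. In the Fourier model, the scaling $d_1^3$ turns out to be unattainable when $d_2$ is polynomially larger than $d_1$.

**Tools.** Our potentials adapt ideas from drift analysis [9] and self-normalised processes [10]. The use of negative powers of the norm under a trace condition comes from transience proofs for controlled walks [11].

## 2 The Fourier data model and one-pass methods

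### 2.1 The data

Let $\Sigma\in\mathbb R^{N\times N}$ be a positive definite circulant covariance. Let $V$ be the plane spanned by the cosine and sine vectors of a frequency $k_0\notin\{0,N/2\}$, and let $\lambda$ be its eigenvalue. We identify $V$ with $\mathbb C$.

In the model of [1], the label $y=\pm1$ is uniform and
$$x=\Sigma^{1/2}g,\qquad g=(G,g^\perp)\in V\oplus V^\perp,\qquad G=|G|e^{i\psi}.$$
Here $g^\perp$ is standard Gaussian and $|G|$ is distributed as the modulus of a standard planar Gaussian. The variables $g^\perp$, $|G|$ and $(y,\psi)$ are independent. The phase $\psi$ is uniform if $y=-1$. If $y=+1$, then $\psi=\varphi+\varepsilon_0\sin\varphi+U$, with $\varphi$ uniform and $U$ an independent uniform multiple of $\pi/2$.

Our lower bound only uses that the law of $\psi$ is invariant under quarter turns. The upper bound also needs
$$J:=\big|\mathbb E[e^{4i\psi}\mid y=+1]\big|=|J_4(4\varepsilon_0)|\neq0,$$
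where $J_4$ is the Bessel function.

A neuron is trained on the correlation loss, with population value $L(w)=1-\mathbb E[y\,\sigma(w\cdot x)]$. We follow two overlaps:
$$\rho(w)=\frac{\|P_V\Sigma^{1/2}w\|}{\|\Sigma^{1/2}w\|},\qquad \alpha(w)=\frac{\|P_Vw\|}{\|w\|}.$$
The overlap $\alpha$ is the one in [1], normalised. The overlap $\rho$ is the one in [6, 8], and $\rho^2$ is the share of pre-activation variance due to the informative mode. Any classifier that is a function of $w\cdot x$ has accuracy at most $\frac12+O(\rho^4)$, by Lemma A.1.

### 2.2 The algorithms

Throughout, $Z$ denotes a standard normal variable.

**Definition 1.** An activation $\sigma$ is *admissible* if there is $K$ such that, for all $r>0$ and $s\in\mathbb R$,
$$0<\mathbb E\,\sigma'(rZ)^2<\infty,\qquad |\sigma'(rs)|\le K(1+|s|)^K\big(\mathbb E\,\sigma'(rZ)^2\big)^{1/2}.$$

Non-constant polynomials are admissible, by equivalence of norms in finite dimension. So are ReLU and $|s|$. For $\log\cosh$, use $|\tanh(rs)|\le(1+|s|)\tanh r$.

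Let $\mathcal F_t$ contain the initialisation, the samples $(x_i,y_i)_{i<t}$ and any auxiliary randomness. The sample $(x_t,y_t)$ is independent of $\mathcal F_t$.

**Definition 2.** A *one-pass linear method* draws $\bar w\sim\mathcal N(0,I/N)$ and produces non-zero iterates
$$w_t=r_t\Big(\bar w+\sum_{i<t}\delta_{t,i}\,y_i\,\sigma'(w_i\cdot x_i)\,x_i\Big),\tag{1}$$
where the scalar $r_t$ is $\mathcal F_t$-measurable and the scalar $\delta_{t,i}$ is $\mathcal F_i$-measurable.

The coefficients may have any size and sign, and may depend on $\Sigma$. The class contains SGD with any step sizes chosen from the past, with or without renormalisation. It also contains mini-batch SGD, momentum and iterate averaging with deterministic parameters.

The conjectures of [1] concern SGD with the penalty $\beta\|w\|^4$:
$$w_{t+1}=(1-4\beta\delta\|w_t\|^2)\,w_t+\delta\,y_t\,\sigma'(w_t\cdot x_t)\,x_t.\tag{2}$$
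This has the form (1), with $r_t=\prod_{i<t}(1-4\beta\delta\|w_i\|^2)$ and $\delta_{t,i}=\delta/r_{i+1}$. The factors are almost surely non-zero because, by induction, $\|w_i\|$ has no atoms.

The class does not contain Adam, sample reuse, other losses, or the variant of SGD that projects the gradient on the tangent space of the sphere.

## 3 Sample complexities for an arbitrary spectrum

Let $\ell_1\ge\dots\ge\ell_{N-2}$ be the eigenvalues of $\Sigma/\lambda$ on $V^\perp$. For $m\ge0$, define
$$d_1^{(m)}=\sum_{j>2m}\ell_j,\qquad d_2^{(m)}=\sum_{j>2m}\ell_j^2,\qquad T^{(m)}=d_2^{(m)}\min\big(d_1^{(m)},d_2^{(m)}\big)^2 .$$
We omit the superscript when $m=0$, and write $d=\min(d_1,d_2)$.

The following heuristic explains $T$. The initial weight has $\rho^2\approx1/d_1$, while a weight made of accumulated gradient noise has $\rho^2\approx1/d_2$. A squared overlap $1/d$ is therefore free. At that overlap, each gradient carries a signal $d^{-3/2}$ against unit noise in $V$. A sum of $n$ gradients has $\rho^2\approx(1+n/d^3)/d_2$, which improves on $1/d$ only when $n\gtrsim d_2d^2$.

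**Theorem 3.** Let $\sigma$ be admissible and $A\ge1$. There are constants $C,m_0,N_0$, depending only on $\sigma$ and $A$, with the following property. Let $N\ge N_0$, $m_0\le m\le N/4$, $\epsilon\in(0,1)$ and
$$\Xi=C(\log N)^2N^{C/\sqrt m}.$$
If $1\le n\le\min\big(N^A,\ \epsilon^4\,T^{(m)}/\Xi^4\big)$, then any one-pass linear method satisfies, with probability at least $1-N^{-A}$,
$$\rho(w_t)^2\le\epsilon\quad\text{and}\quad\alpha(w_t)^2\le2\epsilon+N^{-1/2}\qquad\text{for all }t\le n .$$

For $m\ge\log^2N$, the loss factor $\Xi^4$ is $O(\log^8N)$. For a large constant $m$, it is an arbitrarily small power of $N$.

*Sketch of the proof.* Fix $t$, and let $S$ be the sum of the squared, suitably scaled coefficients of the samples in (1). Suppose that earlier iterates have $\rho^2\lesssim1/d$. An exponential potential shows that the squared component of $\Sigma^{1/2}w_t$ in $V$ is at most about $1+(1+n/d^3)S$. A negative moment shows that the squared component in $V^\perp$ is at least about $d_1+d_2S$. For $n\lesssim T$ the ratio is again at most about $1/d$, whatever the value of $S$. The full proof is in Appendix B. ∎

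In a two-layer network trained by such a method on the correlation loss, each first-layer weight has the form (1). A union bound shows that no neuron aligns at any polynomial width. We make no claim about the read-out of such a network.

Some top eigenvalues must be discarded in Theorem 3. Take $\lambda=\sqrt N$, one other mode with eigenvalue $N$, and a unit bulk, so that $T\asymp N^2$. A method that puts overwhelming weight on the last sample has $\rho$ of order one whenever that sample nearly vanishes on the strong mode. This happens by chance about once in $N$ steps.

**Theorem 4.** Let $\sigma(s)=s^4-6s^2+3$ and let $J\neq0$ be fixed. Assume $\operatorname{tr}\Sigma\asymp N$, $d_1\to\infty$ and $d_2\ge1$. Run (2) from $w_0\sim\mathcal N(0,I/N)$ with $\beta=0$ and a constant step size $\delta=\eta/\lambda$, where $\eta\,d_2d\to0$. If
$$n\gg n_*:=\min\big(d_1/\eta,\ \eta^{-3/2}\big),$$
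then for every $\epsilon>0$, with probability tending to one, some $t\le n$ satisfies $\rho(w_t)\ge1-\epsilon$ and $L(w_t)\le0$. In particular, for any $n\gg T$ there is a constant step size for which this holds.

*Sketch of the proof.* Let $z\in\mathbb C$ be the component of $\Sigma^{1/2}w$ in $V$. After a rotation, the population loss is exactly $1-\frac J2\operatorname{Re}z^4$. The drift expands $\operatorname{Re}z^2$ and contracts $\operatorname{Im}z^2$, both at a rate proportional to $|z|^2$. Either the initialisation or the noise makes $|\operatorname{Re}z^2|$ exceed a large multiple of $\sqrt\eta$, and the drift then takes over. The full proof is in Appendix C. ∎

## 4 How far the spectrum can accelerate learning

From now on $N$ is odd, and $\lambda_j$ is the eigenvalue of frequency $j\le(N-1)/2$. We say that learning *fails within $n$ steps* if $\max_{t\le n}(\rho(w_t)+\alpha(w_t))\to0$ in probability for every one-pass linear method. The activation is fixed and admissible. We say that learning *succeeds* if the conclusion of Theorem 4 holds for its activation and a suitable step size, assuming $J\neq0$. Power laws are normalised to trace $N$, with $\lambda_0=\lambda_1$.

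### 4.1 A limit that no spectrum can beat

**Corollary 5.** For any spectrum, suppose that $k_0$ has the $k$-th largest eigenvalue among the non-zero frequencies. Then learning fails within $n=o(k^3/\log^8N)$ steps. For $\lambda_j\propto j^{-1/2}$, it succeeds at every frequency $k$ within $n\gg k^3\log^3N$ steps.

*Proof.* We may assume $n\ge1$, so that $k\gg\log^2N$. At least $2k-2$ of the $\ell_j$ are at least one. With $m=\lfloor k/2\rfloor$ we get $d_1^{(m)},d_2^{(m)}\ge k-2$, and Theorem 3 applies. For the second claim, $d_1\asymp\sqrt{kN}$ and $d_2\asymp k\log N$, and $T\le d_2^3$. ∎

An invertible circulant filter applied to the inputs only changes the spectrum and shifts the phases. The bound therefore also covers whitening and partial whitening, with ranks taken after filtering. Whatever the filter, at most $N^{1/3}\,\mathrm{polylog}\,N$ frequencies can be learnable in quasi-linear time.

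### 4.2 Power-law decaying inputs

**Corollary 6.** Let $\lambda_j\propto j^{-a}$ with $a>0$ fixed, and let $k=k_0\to\infty$. Define $T_a(k)$ by the table.

| Exponent | $T_a(k)$ |
|---|---|
| $0<a\le\frac12$ | $N^3(k/N)^{6a}$ |
| $\frac12\le a\le1$ | $\min(k^{6a},\,k^{4a}N^{2-2a})$ |
| $a\ge1$ | $k^{4a}$ |

For a constant $C=C(a)$, learning fails within $T_a(k)/\log^CN$ steps and succeeds within $T_a(k)\log^CN$ steps.

*Proof.* Up to logarithmic factors, $d_1=k^aN^{(1-a)_+}$ and $d_2=k^{2a}N^{(1-2a)_+}$. Discarding $O(\log^2N)$ eigenvalues changes both sums by at most a power of $\log N$. Apply Theorem 3 with $m=\lceil\log^2N\rceil$, and Theorem 4. ∎

For $a\ge1$ the cost is $(N/\lambda)^4$ up to logarithms. At the calibration $\lambda\approx\sqrt N$ of [1], it is therefore quadratic. Only the first $N^{1/(4a)}$ frequencies are learnt in quasi-linear time, and frequencies well beyond $N^{3/(4a)}$ are learnt more slowly than with white inputs.

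### 4.3 Finitely many large eigenvalues

Conjecture 6 of [1] considers $\lambda\approx\sqrt N$, finitely many other eigenvalues between $\sqrt N$ and $N$, and a unit bulk. It asserts that (2) with $\delta=\Theta(1/N)$ weakly recovers all principal components, including $V$, in quasi-linear time.

**Corollary 7.** Let $\lambda=\sqrt N$. Let $M$ other frequencies have eigenvalue $N^\gamma$, with $\frac12\le\gamma\le1$, and let the rest have eigenvalue one. Put
$$e(\gamma)=\min(6\gamma-3,\ 2\gamma).$$
For every $\epsilon>0$ there is $M_0(\sigma,\epsilon)$ such that, for fixed $M\ge M_0$, learning fails within $N^{e(\gamma)-\epsilon}$ steps. For every fixed $M\ge1$, it succeeds within $n\gg N^{e(\gamma)}$ steps.

*Proof.* For $m=0$ and for $m=\lfloor M/2\rfloor$, we have $d_1^{(m)}\asymp\sqrt N$ and $d_2^{(m)}\asymp N^{2\gamma-1}$. Hence $T^{(m)}\asymp N^{e(\gamma)}$. For large $M$, $\Xi^4\le N^{\epsilon/2}$. Apply Theorems 3 and 4. ∎

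Since $e(\gamma)>1$ exactly when $\gamma>\frac23$, the conjecture fails for every such $\gamma$ once $M$ is a large enough constant. No change of step size repairs it.

The derivation in [1] computes the drift and leaves the diffusion term open. With $\delta=1/N$, gradient noise of order one gives the rescaled overlap with mode $j$ a variance of order $\lambda_j$ over $N$ steps. This diverges for the strong modes, and it is the effect that $d_2$ measures.

The companion conjecture for near-isotropic inputs is true, over a much longer horizon than the linear one it states.

**Corollary 8.** If all eigenvalues are $\Theta(1)$, learning fails within $o(N^3/\log^8N)$ steps. Over the same horizon, the normalised overlap with any given Fourier basis vector tends to zero.

The proof is at the end of Appendix B.

## 5 Conclusions and future perspectives

For one-pass linear methods on the correlation loss, the spectrum acts through two effective dimensions: one is set by the initialisation and the other by the gradient noise. Strong uninformative modes inflate the second. A spectrum can therefore make some phases cheap only by leaving the others expensive.

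Several questions remain open. Our upper bound concerns $\rho$ and one activation; we have not proved a matching bound for $\alpha$. The case of very few dominant modes needs a separate analysis, as the example in Section 3 shows. Finally, the squared and logistic losses add a label-independent term to the gradient, which can learn the covariance itself. It would be interesting to know whether this term lets the deep networks of [1] beat the limits proved here.

## A Preliminaries

In Appendices A and B, the constants $c,C>0$ depend only on $K$ and $A$. For a unit vector $e$, put $\rho=\|P_Ve\|$ and write
$$s=e\cdot g=(P_Ve)\cdot G+\sqrt{1-\rho^2}\,Z,\qquad Z=\hat e\cdot g^\perp,$$
with $\hat e$ a unit vector in $V^\perp$. All unit linear forms of $g$ are uniformly sub-Gaussian.

**Lemma A.1 (Signal in one sample).** Let $|f(s)|\le(1+|s|)^K$ and let $\nu$ be a unit vector. Then
$$|\mathbb E[yf(s)\,\nu\cdot g]|\le C\rho^3,\qquad |\mathbb E[yf(s)Z]|\le C\rho^4,\qquad|\mathbb E[yf(s)]|\le C\rho^4 .$$

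*Proof.* For $\rho>1/2$, use Cauchy–Schwarz. Assume $\rho\le1/2$.

By quarter-turn invariance, $\mathbb E[yG^j\bar G^l]=0$ unless $j-l$ is a non-zero multiple of four. Hence $\mathbb E[yP(G)]=0$ for every polynomial $P$ of degree at most three.

For $j=0,1$, let $F_j(u)=\mathbb E[f(u+\sqrt{1-\rho^2}Z)Z^j]$. Differentiating the Gaussian density shows that the first four derivatives of $F_j$ are bounded by $C(1+|u|)^K$.

The last two expectations in the lemma equal $\mathbb E[yF_j((P_Ve)\cdot G)]$. The Taylor polynomial of degree three contributes zero, and the remainder contributes $O(\rho^4)$. For $\nu\in V$, the first expectation is $\mathbb E[yF_0((P_Ve)\cdot G)\,\nu\cdot G]$, and expansion to degree two gives $O(\rho^3)$. For $\nu\perp V$, it equals $(\nu\cdot\hat e)\,\mathbb E[yf(s)Z]$. Linearity in $\nu$ concludes the proof. ∎

**Lemma A.2 (Negative Gaussian moments).** Let $W$ be a centred Gaussian vector whose covariance has trace $\tau$ and operator norm at most $\mu>0$. If $p>0$ and $\tau>2(p+1)\mu$, then for every $b$,
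$$\mathbb E\|b+W\|^{-2p}\le\big(\|b\|^2+\tau-2(p+1)\mu\big)^{-p}.$$

*Proof.* Diagonalising the covariance and using concavity of the logarithm gives
$$\mathbb E\,e^{-u\|b+W\|^2}\le(1+2u\mu)^{-\tau/(2\mu)}\exp\Big(-\frac{u\|b\|^2}{1+2u\mu}\Big).$$
Integrate against $u^{p-1}/\Gamma(p)$ and substitute $v=u/(1+2u\mu)$. This bounds the moment by
$$\frac1{\Gamma(p)}\int_0^{1/(2\mu)}v^{p-1}(1-2\mu v)^{\tau/(2\mu)-p-1}e^{-v\|b\|^2}\,dv .$$
Now use $1-2\mu v\le e^{-2\mu v}$ and extend the integral to infinity. ∎

Call $f$ *regular* if $\mathbb Ef(Z)^2=1$ and $|f(s)|\le K(1+|s|)^K$. If $f$ is regular, $\xi=hyf(s)$ and $q=\min(1,|h|)$, then
$$\min(1,|\xi|)\le q\,(1+|f(s)|),\qquad \mathbb E\min(1,\xi^2)\ge cq^2 .\tag{A.1}$$
For the second bound, note that $\min(1,\xi^2)\ge q^2\min(1,f(s)^2)$. On $\{y=-1\}$ the variable $s$ is standard normal, and the Paley–Zygmund inequality applies to $f(s)^2$.

## B Hardness of learning the phase

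In the next two lemmas, we consider coefficients
$$a_i=h_i\,y_i\,f_i(e_i\cdot g_i),\qquad S_t=\sum_{i<t}a_i^2,\qquad t\le n.$$
The scalar $h_i$, the regular function $f_i$ and the unit vector $e_i$ are $\mathcal F_i$-measurable. We assume that $\|P_Ve_i\|\le\bar\rho$ whenever $h_i\ne0$, for a deterministic $\bar\rho$. Within a single step, we condition on $\mathcal F_i$, drop the index, and mark updated quantities with a prime.

### B.1 The signal stays small

**Lemma B.1.** Let $\kappa=1+n\bar\rho^6$, let $\nu$ be a fixed unit vector, and let $X_0$ be an $\mathcal F_0$-measurable standard normal variable. Then
$$X_t=\frac{X_0+\sum_{i<t}a_i\,\nu\cdot g_i}{\sqrt{1+\kappa S_t}}\qquad\text{satisfies}\qquad\mathbb E\,e^{X_t}\le Cn .$$

*Proof.* Put
$$\xi=\frac{a\sqrt\kappa}{\sqrt{1+\kappa S}},\qquad\omega=\frac{\xi}{\sqrt{1+\xi^2}},\qquad\zeta=\nu\cdot g,$$
and let $q$ be associated with $\xi$ as in (A.1). Then
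$$X'=\sqrt{1-\omega^2}\,X+\omega\zeta/\sqrt\kappa .$$
Let $H$ be a large constant. If $X<2H$, then $X'\le2H+|\zeta|$ and $\mathbb Ee^{X'}\le C$.

If $X\ge2H$, then $X'\le X-H\omega^2+\omega\zeta/\sqrt\kappa$. Since $|\omega|\le1\le\kappa$,
$$\mathbb E\,e^{X'-X}\le\kappa^{-1/2}\,\mathbb E\big[\omega e^{-H\omega^2}\zeta\big]+\mathbb E\big[e^{-H\omega^2}(1+\omega^2e^{|\zeta|})\big].$$
The factor $\omega e^{-H\omega^2}$ is odd in $\xi$, so it equals $y$ times a function of $s$. That function is bounded by $q(1+|f|)$. By Lemma A.1, the first term is at most $Cq\bar\rho^3/\sqrt\kappa$.

On $\{e^{|\zeta|}\le H-1\}$, the second integrand is at most $e^{-\omega^2}\le1-\omega^2/2$. Elsewhere it is at most $1-\omega^2/2+2\omega^2e^{|\zeta|}$. By (A.1), the second term is therefore at most
$$1-cq^2+2q^2\,\mathbb E\big[(1+|f(s)|)^2e^{|\zeta|}\mathbf 1\{e^{|\zeta|}>H-1\}\big].$$
For large $H$ this is at most $1-cq^2/2$. Maximising over $q$ gives
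$$\mathbb Ee^{X'-X}\le1+C\bar\rho^6/\kappa\le1+C/n.$$
In both cases $\mathbb Ee^{X'}\le(1+C/n)e^X+C$. Iterating proves the lemma. ∎

### B.2 The norm stays large

**Lemma B.2.** There is $c_0>0$ such that the following holds for $m\ge m_0$ and $p=c_0\sqrt m$. Let $B\ne0$ be a fixed matrix on $V^\perp$ with $\|B\|_F^2\ge m\|B\|_{\rm op}^2$, and let $b_0$ be $\mathcal F_0$-measurable. For a constant $\Gamma_0>0$, put
$$b_t=b_0+B\sum_{i<t}a_i\,g_i^\perp,\qquad\Gamma_t=\Gamma_0+S_t\|B\|_F^2,\qquad U_t=\big(\Gamma_t/\|b_t\|^2\big)^p .$$
If $\mathbb EU_0\le1$ and $n\bar\rho^8\le1$, then $\mathbb EU_t\le Cn4^p$.

*Proof.* Rescale so that $\|B\|_F=1$. Take $c_0\le1$, and take $m_0$ so large that $p\ge1$ and $m\ge4p+6$. Put
$$\xi=\frac a{\|b\|},\qquad\omega^2=\frac{\xi^2}{1+\xi^2/2},\qquad\zeta=Z\,\frac{b\cdot B\hat e}{\|b\|}.$$
Thus $\zeta$ is $Z$ times a known constant of modulus at most $m^{-1/2}$. Let $q$ be associated with $\xi$ as in (A.1).

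*Gaussian directions.* Condition on $(y,G,Z)$, which determines $a$. The vector $B(g^\perp-Z\hat e)$ is still Gaussian. Its covariance has trace at least $1-1/m$ and norm at most $1/m$. Also $\|b+aZB\hat e\|\ge\|b\|\,|1+\xi\zeta|$. Lemma A.2 gives
$$\mathbb E\big[\|b'\|^{-2p}\mid y,G,Z\big]\le\|b\|^{-2p}\,\mathcal Q(\zeta)^{-p},\qquad\mathcal Q(\zeta)=(1+\xi\zeta)^2+\xi^2/2 .$$
This is trivially true when $a=0$. Next, $\Gamma'=\Gamma+a^2\le\max(\Gamma,4\|b\|^2)(1+\xi^2/4)$ and $(1+\xi^2/4)/\mathcal Q(0)=1-\omega^2/4$. Therefore
$$\mathbb EU'\le\max(U,4^p)\;\mathbb E\big[(1-\omega^2/4)^p\,\phi(\zeta)\big],\qquad\phi(\zeta)=\Big(\frac{\mathcal Q(0)}{\mathcal Q(\zeta)}\Big)^p.\tag{B.1}$$

*The remaining direction.* The arithmetic–geometric mean inequality gives $|\mathcal Q'/\mathcal Q|\le\sqrt2$, so $\mathcal Q(0)/\mathcal Q(\zeta)\le e^{\sqrt2|\zeta|}$. Since $\mathcal Q''\ge0$ and $\mathcal Q'^2\le4\xi^2\mathcal Q$,
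$$\phi''(\zeta)\le4p(p+1)\,\omega^2\Big(\frac{\mathcal Q(0)}{\mathcal Q(\zeta)}\Big)^{p+1}\le8p^2\omega^2e^{3p|\zeta|}.$$
By Taylor's formula, the integrand in (B.1) is at most
$$\Big(1-\frac{\omega^2}4\Big)\;-\;2p\,\zeta\,\frac{\xi\,(1-\omega^2/4)^p}{1+\xi^2/2}\;+\;4p^2\omega^2\zeta^2e^{3p|\zeta|}.$$

We bound the three expectations in turn.

- The first is at most $1-cq^2$, by (A.1).
- In the second, the fraction is odd in $\xi$ and bounded by $\min(1,|\xi|)$. By (A.1) and Lemma A.1, it contributes at most $Cq\bar\rho^4$.
- The third is at most $8c_0^2q^2\,\mathbb E[(1+|f(s)|)^2Z^2e^{3|Z|}]\le Cc_0^2q^2$.

For small $c_0$, the sum is at most $1-cq^2/2+Cq\bar\rho^4\le1+C\bar\rho^8$. Hence $\mathbb EU'\le(1+C\bar\rho^8)(U+4^p)$. Iterating proves the lemma. ∎

### B.3 Proof of Theorem 3

In this subsection $d_1,d_2,d,T$ all carry the superscript $(m)$. Choose $m_0$ and $N_0$ so that $\Xi\le\sqrt N$.

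The hypothesis gives $T\ge1$, hence $d_2\ge1$. Since also $d_2\le d_1^2$, we have $d_2\le d^2$ and $T\le d^4$. Set $\bar\rho^2=\Xi/d$ and $\kappa=1+n\bar\rho^6$. Then
$$\bar\rho^2\le\epsilon,\qquad n\bar\rho^8\le\epsilon^4,\qquad\kappa\le2d_2/d.\tag{B.2}$$

*Stopping.* Let $\tau$ be the first time at which $\rho(w_\tau)>\bar\rho$. Fix $t\le n$ and define
$$a_i=\mathbf 1\{i<\tau\}\,\sqrt{N\lambda}\;\delta_{t,i}\,y_i\,\sigma'(w_i\cdot x_i),\qquad i<t.$$
Take $e_i=\Sigma^{1/2}w_i/\|\Sigma^{1/2}w_i\|$. By admissibility, these coefficients have the form required at the start of this appendix. Put
$$\tilde w=\sqrt N\,\bar w+(\Sigma/\lambda)^{1/2}\sum_{i<t}a_ig_i,\qquad\tilde\theta=(\Sigma/\lambda)^{1/2}\tilde w,\qquad S=\sum_{i<t}a_i^2 .$$
On $\{\tau\ge t\}$, the vector $\tilde w$ is parallel to $w_t$. The vectors $\tilde w$ and $\tilde\theta$ have the same component $z$ in $V$.

*The component in $V$.* Apply Lemma B.1 to both signs of two orthonormal vectors of $V$. By Markov's inequality, outside an event of probability $CnN^{-3A-1}$,
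$$|z|^2\le2(3A+1)^2(\log N)^2\,(1+\kappa S).\tag{B.3}$$

*The component in $V^\perp$.* Work in an eigenbasis, and let
$$\Delta=\operatorname{diag}\big(\min(1,\ell_m/\ell_j)\big),\qquad B=\operatorname{diag}\big(\min(\ell_j,\ell_m)\big).$$
Then $\Delta\tilde\theta^\perp=b_0+B\sum_ia_ig_i^\perp$. Moreover, $\|B\|_F^2\ge m\|B\|_{\rm op}^2$ and $\|B\|_F^2\ge d_2$.

Let $Z_j$ be the coordinates of $\sqrt N\bar w$. We have
$$\|b_0\|^2\ge\sum_{j>m}\min(\ell_j,\ell_{2m})\,Z_j^2 .$$
The weights in this sum add up to $m\ell_{2m}+d_1$, and the largest is $\ell_{2m}$. Lemma A.2 gives $\mathbb E\|b_0\|^{-2p}\le d_1^{-p}$. So Lemma B.2 applies with $\Gamma_0=d_1$.

Lemma B.2 also applies to $\Delta^{1/2}\tilde w^\perp$. The matrix is now $B^{1/2}$, whose squared Frobenius norm is at least $\max(m\ell_m,d_1)$. The initial squared norm is at least $\sum_{j>m}Z_j^2$, so Lemma A.2 allows $\Gamma_0=N/2$.

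Since $\Delta$ is a contraction, Markov's inequality gives, outside an event of probability $CnN^{-3A-1}$,
$$\|\tilde\theta^\perp\|^2\ge\frac{d_1+d_2S}{4N^{(3A+1)/p}},\qquad\|\tilde w^\perp\|^2\ge\frac{N/2+d_1S}{4N^{(3A+1)/p}}.\tag{B.4}$$

*Conclusion.* Choose the constant in $\Xi$ so that $\Xi\ge16(3A+1)^2(\log N)^2N^{(3A+1)/p}$. Dividing (B.3) by (B.4) and using (B.2), we obtain
$$\rho(\tilde w)^2\le\frac\Xi2\max\Big(\frac1{d_1},\frac\kappa{d_2}\Big)\le\bar\rho^2,$$
$$\alpha(\tilde w)^2\le\frac\Xi2\max\Big(\frac2N,\frac\kappa{d_1}\Big)\le\frac\Xi N+\bar\rho^2+n\bar\rho^8\le N^{-1/2}+2\epsilon .$$
A union bound over $0\le t\le n$ has total failure probability $Cn^2N^{-3A-1}\le N^{-A}$. On the good event, $\tau\ge t$ implies $\rho(w_t)\le\bar\rho$, and hence $\tau\ge t+1$. By induction $\tau>n$, and both bounds hold for every $w_t$ with $t\le n$. ∎

**Proof of Corollary 8.** With $m=\lceil\log^2N\rceil$ we have $T^{(m)}\asymp N^3$, which gives the first claim. Let $\nu$ be a Fourier basis vector, with eigenvalue $\ell\lambda$ and $\ell=\Theta(1)$. Apply Lemma B.1 to $\pm\nu$ with coefficients $\sqrt\ell\,a_i$. This bounds $(\tilde w\cdot\nu)^2$ by a constant times the right-hand side of (B.3). The argument for $\alpha$ then applies unchanged. ∎

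## C Learning the phase with a constant step size

We prove Theorem 4. Rotate the coordinates of $V$ so that $\mathbb E[e^{4i\psi}\mid y=+1]=J>0$. Write
$$\theta=\Sigma^{1/2}w=(z,\theta^\perp),\qquad(Y,Y^\perp)=y\,\sigma'(\theta\cdot g)\,(G,g^\perp).$$
One step of SGD reads
$$z'=z+\eta Y,\qquad\theta^{\perp\prime}=\theta^\perp+\eta\operatorname{diag}(\ell_j)Y^\perp .$$

The hypotheses imply $\eta\to0$ and
$$\eta^2n_*\le\eta^2d_2n_*=\min(\eta d_1d_2,\ \sqrt\eta\,d_2)\to0.\tag{C.1}$$

### C.1 The population loss

We have $\theta\cdot g=\operatorname{Re}(\bar zG)+\theta^\perp\cdot g^\perp$. In the expansion of $\sigma(\theta\cdot g)$, only the monomials $G^4$ and $\bar G^4$ correlate with $y$. Since $\mathbb E|G|^4=8$, we have $\mathbb E[yG^4]=4J$. Therefore
$$L(w)=1-\tfrac J2\operatorname{Re}z^4,\qquad\mathbb EY=2J\bar z^3,\qquad\mathbb EY^\perp=0 .$$

### C.2 Localisation

Fix a failure probability $\epsilon'>0$. The variable $\|\theta_0^\perp\|^2$ is a weighted sum of squared Gaussians, with mean $\mu\asymp1$. Its Laplace transform at $u$ is at most $(1+2u\mu)^{-1/2}$. So there is $B\ge2$ such that $2/B\le\|\theta_0^\perp\|\le B/2$ with probability at least $1-\epsilon'$. Condition on such a $\theta_0^\perp$. The variable $z_0$ is independent of it, and is an isotropic Gaussian with $\mathbb E|z_0|^2\asymp1/d_1$.

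Choose $R$ with $R/\sqrt{R^2+B^2}\ge1-\epsilon$ and $JR^4\ge4$. Let $\varsigma$ be the first time at which $|z_t|\ge R$ or $\|\theta_t^\perp-\theta_0^\perp\|\ge1/B$. Constants may now depend on $B$, $R$ and $J$.

Before $\varsigma$, we have $1/B\le\|\theta\|\le R+B$. Hence $Y$ and each coordinate of $Y^\perp$ have bounded moments of every fixed order. By compactness, $\mathbb E|Y|^2\ge v$ for a constant $v>0$.

Moreover, $\mathbb EY^2$ is a polynomial in $z,\bar z$ with bounded coefficients. By quarter-turn invariance, it changes sign under $z\mapsto iz$. It thus has no constant or linear term, and $|\mathbb EY^2|\le C|z|^2$.

The stopped process $\theta_t^\perp$ is a martingale whose increments have second moment at most $C\eta^2d_2$. By Doob's inequality and (C.1), the probability that it triggers $\varsigma$ within $O(n_*)$ steps tends to zero. We next show that $\varsigma=O(n_*)$ with high probability.

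Put $D=\operatorname{Re}z^2$, $I=\operatorname{Im}z^2$ and $\pi_t=4J\eta|z_t|^2$. For large $N$, $\pi_t\le1$ before $\varsigma$. Expanding $(z+\eta Y)^2$ gives
$$D_{t+1}=(1+\pi_t)D_t+O(\eta\pi_t)+M_t,\qquad I_{t+1}=(1-\pi_t)I_t+O(\eta\pi_t)+M_t'.\tag{C.2}$$
Here the $O(\cdot)$ terms are $\mathcal F_t$-measurable. The terms $M_t,M_t'$ are martingale differences with conditional variance at most $C(\eta\pi_t+\eta^4)$.

### C.3 Leaving the saddle

Let $K_1\ge1$ be a large constant. We find a level $D_*\ge K_1\sqrt\eta$ with $1/(\eta D_*)=O(n_*)$, and a stopping time $\tau=O(n_*)$. With probability at least $1-\epsilon'$, either $\tau=\varsigma$ or $|D_\tau|\ge D_*$.

Choose $c_1\in(0,1)$ such that $|D_0|\ge c_1/d_1$ with probability at least $1-\epsilon'$. If $c_1/d_1\ge K_1\sqrt\eta$, then $n_*=d_1/\eta$, and we take $\tau=0$ and $D_*=c_1/d_1$.

Otherwise, $\mathbb E|z_0|^4=O(\eta)$ and $n_*\asymp\eta^{-3/2}$. Take $D_*=K_1\sqrt\eta$, and consider
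$$\Lambda(z)=\operatorname{Re}z^4+b\sqrt\eta\,|z|^2,\qquad b=\sqrt{v/(32J)} .$$
Before $\varsigma$, the expected increments of $\operatorname{Re}z^4$ and $|z|^2$ are at least
$$8J\eta|z|^6-C\eta^2|z|^4-C\eta^3\qquad\text{and}\qquad v\eta^2-4J\eta|z|^4,$$
respectively. Write $|z|^2=\sqrt\eta\,u$. For large $N$, the expected increment of $\Lambda$ is at least
$$\eta^{5/2}\big[8J(u^3-bu^2)+bv-C\sqrt\eta\big]\ge\eta^{5/2}\big[bv-8Jb^3-C\sqrt\eta\big]\ge\tfrac12bv\,\eta^{5/2}.$$
Also $-|z|^4\le\Lambda$, and $\Lambda=2D^2-|z|^4+b\sqrt\eta|z|^2\le2D^2+b^2\eta/4$.

Let $\tau$ be the minimum of $\varsigma$, of $\lceil K_2n_*\rceil$, and of the first time that $|D_t|\ge D_*$. The increments of $D$ have fourth moment $O(\eta^4)$. So the largest squared increment before $\tau$ has expectation $O(\eta^2\sqrt{K_2n_*})=o(\eta)$. It follows that $\mathbb ED_\tau^2=O(\eta)$, with a constant independent of $K_2$.

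Optional stopping for $\Lambda$ now gives $\mathbb E\tau=O(\eta^{-3/2})=O(n_*)$, again independently of $K_2$. For large $K_2$, Markov's inequality shows that the deterministic cap is reached with probability at most $\epsilon'$.

### C.4 Growth

Suppose that $\tau<\varsigma$ and $|D_\tau|\ge D_*$. Consider times $\tau\le t\le\varsigma$ with $t-\tau\le2+1/(J\eta D_*)=O(n_*)$. Define $\Pi_t=\prod_{\tau\le i<t}(1+\pi_i)$. By telescoping,
$$\sum_i\frac{\pi_i}{\Pi_{i+1}}=\sum_i\Big(\frac1{\Pi_i}-\frac1{\Pi_{i+1}}\Big)\le1 .$$
So (C.2) gives
$$\frac{D_t}{\Pi_t}=D_\tau+O(\eta)+\sum_{\tau\le i<t}\frac{M_i}{\Pi_{i+1}} .$$
The last sum is a martingale with variance at most $C\eta+O(\eta^4n_*)$, where $C$ does not depend on $K_1$. Take $K_1$ large. By Doob's inequality, with probability at least $1-\epsilon'$ we have $|D_t|\ge\Pi_tD_*/2$ at all these times.

On this event, $\pi_t\ge4J\eta|D_t|\ge2J\eta D_*\Pi_t$. For $t<\varsigma$ this gives
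$$\frac1{\Pi_t}-\frac1{\Pi_{t+1}}=\frac{\pi_t}{(1+\pi_t)\Pi_t}\ge J\eta D_* .$$
These decrements sum to at most one, so $\varsigma\le\tau+1/(J\eta D_*)=O(n_*)$.

### C.5 Conclusion

With probability at least $1-3\epsilon'-o(1)$, we have $\varsigma=O(n_*)$, $|z_\varsigma|\ge R$ and $\|\theta^\perp_\varsigma\|\le B$. Hence $\rho(w_\varsigma)\ge1-\epsilon$.

By (C.2), $\mathbb E[I_{t+1}^2\mid\mathcal F_t]\le I_t^2+C\eta^2$ before $\varsigma$. Since $\mathbb EI_0^2\to0$ and $\eta^2n_*\to0$, we have $I_\varsigma\to0$ in probability on this event. Therefore
$$L(w_\varsigma)=1-\tfrac J2\big(|z_\varsigma|^4-2I_\varsigma^2\big)\le-1+o(1).$$
As $\epsilon'$ was arbitrary, the first claim of Theorem 4 follows.

For the last claim, let $n=\Omega_NT$ with $\Omega_N\to\infty$, and take $\eta=1/(\sqrt{\Omega_N}\,d_2d)$. If $d=d_1$, then $n_*\le d_1/\eta=\Omega_N^{1/2}T$. If $d=d_2$, then $n_*\le\eta^{-3/2}=\Omega_N^{3/4}T$. In both cases $n\gg n_*$. ∎
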